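# The Measurement Cost of Spike-Free Adaptive Optimization of Smooth Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a controller is tuned on a running plant, every trial is applied, so even the exploratory perturbations should lower the objective. We determine the cost of this requirement for convex objectives on $\mathbb R^n$ with $L$-Lipschitz gradient, measured in sub-Gaussian noise of level $\sigma$. Let $\varepsilon$ be the accuracy, $R$ a bound on the radius of the initial sublevel set, $\mu\ge0$ the modulus of convexity, and $\kappa=\min\{L/\mu,LR^2/\varepsilon\}$. For $\kappa$ above an absolute constant and $\sigma\ge\varepsilon/\kappa$, the minimax number of measurements is $\sigma^2\kappa^2(\kappa+n^3)/\varepsilon^2$, up to logarithmic factors. With high probability, the algorithm attaining it raises the objective only in its first round, by at most $\varepsilon/\kappa$ in total, and never if the initial gradient is supplied. For $\mu=0$ the optimal error after $T$ measurements is thus about $T^{-1/5}$, against $T^{-1/2}$ when spikes are unrestricted. For $\mu=0$ and each fixed dimension we also find, up to logarithmic factors, the trade-off between spike height and number of measurements.

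**Keywords:** Adaptive Optimization, Stochastic Approximation, Transient Performance, Derivative-Free Convex Optimization, Minimax Complexity

## 1. INTRODUCTION

In on-line tuning, a scheme applies parameter vectors $\theta_0,\theta_1,\ldots\in\mathbb R^n$ and observes
$$Y_k=J(\theta_k)+e_k. \tag{1}$$
Here $J$ is the unknown mean performance index and $e_k$ is the effect of exogenous signals. The vector $\theta_0$ is given. Each later $\theta_k$ may depend on $Y_0,\ldots,Y_{k-1}$ and on random draws.

The Kiefer-Wolfowitz [7] and SPSA [15] algorithms learn the gradient from perturbations, many of which raise $J$. Kosmatopoulos and Papageorgiou [8] identified these spikes as a main obstacle to the use of such algorithms in control. They asked for schemes that keep the convergence properties of stochastic approximation while raising the objective very little, if at all. Their scheme screens perturbations with a learned model. It descends outside a residual set whose size depends on the disturbances and on the model error. This leaves open how fast a spike-free scheme can converge, and whether it must be slower than an unrestricted one.

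A bound on single increments can be evaded by climbing slowly. We therefore measure the transient by the *spike height* and the *total ascent*,
$$S_T=\max_{j\le k\le T}\big(J(\theta_k)-J(\theta_j)\big),\qquad U_T=\sum_{k=1}^T\big(J(\theta_k)-J(\theta_{k-1})\big)_+ .$$
Clearly $S_T\le U_T$.

Without restrictions on the transient, about $\mathrm{poly}(n)\,\varepsilon^{-2}$ measurements suffice for convex objectives [1]. The order is $n^2\varepsilon^{-2}$ for smooth strongly convex objectives with fixed constants [2, 14]. Safe methods such as [16] keep the trials feasible but allow the objective to rise. Monotone derivative-free methods such as that of [12] control only the accepted points. Sufficient conditions for descent at every experiment, expressed through gradients, are given in [4]. The closest complexity results that we know are [5, 13], which concern regret when the *coordinates* of $\theta_k$ must be monotone.

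In this paper we answer the question for smooth convex objectives, up to logarithmic factors. With the notation and restrictions of the abstract, descent at every trial after a short start-up costs
$$\frac{\sigma^2}{\varepsilon^2}\,\kappa^2(\kappa+n^3)\tag{2}$$
measurements. For $\mu=0$ this equals $\sigma^2(L^3R^6\varepsilon^{-5}+n^3L^2R^4\varepsilon^{-4})$. So no spike-free scheme keeps the unrestricted rate. On the other hand, the leading term as $\varepsilon\to0$ does not contain the dimension. For $\mu=0$ and fixed $n,L,R,\sigma$, we also show that allowing spikes of height $\varepsilon^a$, $0<a\le2$, gives complexity $\varepsilon^{-\max\{2,5a/2\}}$, up to logarithms.

Section 2 gives the algorithm and the results. Sections 3-5 contain the proofs.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean or induced norm, $B(x,r)$ for a closed ball, $g_E$ for the projection of $g$ on a subspace $E$, and $J^*=\min J$. The letters $c,C$ denote positive absolute constants that may change from line to line; $C_n$ depends only on $n$. We use the standard properties of sub-Gaussian and sub-exponential variables [18, Ch. 2] and the following facts.

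**(F1)** If $u$ is uniform on the unit sphere of $\mathbb R^p$ and $|e|=1$, then $P(e^\top u\ge t)\le \exp(-pt^2/2)$ for $t\ge0$ [3].

**(F2)** An $M\times p$ matrix with independent rows, uniform on the sphere of radius $\sqrt p$, has norm at most $C(\sqrt M+\sqrt p)$ with probability at least $1-2e^{-M}$ [18, Thm. 4.6.1].

**(F3)** The nondecreasing sequences in $[0,W]^T$ can be covered by $\exp(CW/\eta)$ Euclidean balls of radius $\eta\sqrt T$ [17, Thm. 2.7.5].

## 2. THE PROPOSED ALGORITHM AND ITS OPTIMALITY

We make two assumptions, in which $L,\mu,R,\sigma$ are known.

**(A1)** $J$ has $L$-Lipschitz gradient, and $J-\frac\mu2|\cdot|^2$ is convex, where $0\le\mu\le L$. For some minimizer $\theta^*$, the set $\{J\le J(\theta_0)\}$ lies in $B(\theta^*,R)$.

**(A2)** Conditionally on all earlier measurements and random draws, $E\exp(te_k)\le\exp(t^2\sigma^2/2)$ for all real $t$.

Fix $0<\varepsilon\le LR^2$ and $\delta\in(0,1)$. Let $A$ be a sufficiently large absolute constant and put
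$$\kappa=\min\Big\{\frac L\mu,\frac{LR^2}{\varepsilon}\Big\},\qquad \gamma=\sqrt{\frac{L\varepsilon}{\kappa}},\qquad \ell=A\log\frac{2nLR^2}{\varepsilon\delta},$$
$$s_*=\frac{\gamma}{12A},\qquad R_s=\min\Big\{R,\frac{32As}{\mu}\Big\},$$
with $1/0=\infty$.

The algorithm keeps a base point $x$, a level $s$, and a *guide* $w$. The guide is meant to be a unit vector with $w^\top\nabla J(x)\ge s$. Each perturbation is combined with a move along $-w$ that outweighs it. There are two subroutines.

**Sweep.** The inputs are a subspace $E$ of dimension $p$ and a guess $G$ for the norm of the gradient in $E$. Set
$$M=\Big\lceil A\Big(\frac{ps^2}{G^2}+\ell\Big)\Big\rceil,\quad a=\frac{s}{ALM\ell},\quad \alpha=\frac{as}{AG\sqrt\ell},\quad m=1+\Big\lfloor\frac{2A^2\sigma^2}{\alpha^2G^2}\Big\rfloor. \tag{3}$$
For $i=1,\ldots,M$, draw $u_i$ uniformly from the sphere of radius $\sqrt p$ in $E$. Apply the points
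$$x,\qquad x-aw+\alpha u_i,\qquad x-2aw$$
in this order, $m$ times each, obtaining averages $\bar Y_1,\bar Y_2,\bar Y_3$. Put $d_i=(2\bar Y_2-\bar Y_1-\bar Y_3)/(2\alpha)$ and replace $x$ by $x-2aw$. The outputs are
$$D=\Big(\frac1M\sum_i d_i^2\Big)^{1/2},\qquad v=\frac1M\sum_i d_iu_i .$$

**Search in $E$.** Start with $G=LR$. If $G<As$, return FLAT. Otherwise make a sweep. If $D\le0.4G$, halve $G$ and repeat. If $D>0.4G$, make a second sweep with the same $G$, and return $G$ and the vector $v$ of the second sweep. A search in $\{0\}$ returns FLAT.

The algorithm consists of a start-up followed by phases, both divided into rounds.

**Start-up.** Begin with $x=\theta_0$ and $s=s_*$. Take $w=0$ unless a guide is supplied. A round is one search in $\mathbb R^n$. If it returns $v$, set $w=v/|v|$, double $s$ and repeat. If it returns FLAT, stop when $s=s_*$, and otherwise begin a phase at level $s/2$.

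**Phase at level $s$.** Set the *target* $y=x$ and the counter $Q=0$. Let $\Pi$ be the projection on the ball of radius $R_s$ about this initial $y$. A round has three steps.

1. Search in the span of $x-y$.
2. If the result is FLAT, search in $\mathbb R^n$. If this search returns $(G,v)$, update
$$y\leftarrow\Pi\big(y-R_ss^3G^{-4}v\big),\qquad Q\leftarrow Q+(s/G)^4. \tag{4}$$
3. Replace $x$ by $x-sw/(20L)$ and apply it. Then, if either search returned a vector $v$, set $w=v/|v|$.

The phase ends after a round in which both searches return FLAT or $Q$ exceeds $\ell$. The algorithm then stops if $s=s_*$, and otherwise begins a phase at level $s/2$. A scheme that has stopped keeps applying its last point.

*Theorem 1.* Suppose that (A1) and (A2) hold. With probability at least $1-\delta$, the algorithm stops at a point with $J-J^*\le\varepsilon$ after at most
$$C\ell^8\Big[\kappa+n\sqrt\kappa+\frac{\sigma^2}{\varepsilon^2}\kappa^2(\kappa+n^3)\Big] \tag{5}$$
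measurements. On the same event, all increases of $J(\theta_k)$ occur in the first round and total at most $\varepsilon/\kappa$. If a unit vector $w$ with $w^\top\nabla J(\theta_0)\ge\gamma$ is supplied, there are no increases.

**[Role of the target]** A search in $\mathbb R^n$ is expensive when the gradient is small. It is made only when the slope towards $y$ is small. Far from the optimal value, convexity then forces the gradient to separate $y$ from $\theta^*$, so the search improves $y$. This is why $\kappa$ and $n^3$ are added in (5) instead of multiplied. The accounting follows the perceptron mistake bound [11]. Coupling a descent sequence to an auxiliary point is familiar from accelerated methods with line searches [10], and the spherical gradient estimate is that of [6].

The next result applies to all schemes. We say that a scheme with $T$ measurements *succeeds under a constraint* if, for every $J$ satisfying (A1), with probability at least $2/3$ the constraint holds and $J(\theta_T)-J^*\le\varepsilon$.

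*Theorem 2.* There are absolute constants $\kappa_0,c_0,c>0$ with the following property. Let $\kappa\ge\kappa_0$, $0\le H\le c_0\kappa\varepsilon$ and $\nu=H+\varepsilon/\kappa$. Let the $e_k$ be independent $N(0,\sigma^2)$ with $\sigma>0$.

(a) Success under $S_T\le H$ requires $T\ge c\sqrt{\kappa\varepsilon/\nu}\,(1+\sigma^2/\nu^2)$.

(b) Success under $U_T\le H$ requires $T\ge c\,n^3\sigma^2/\nu^2$.

(c) Success without a constraint requires $T\ge c\,\sigma^2/\varepsilon^2$.

Parts (a) and (b) hold even if $\nabla J(\theta_0)$ is supplied.

Part (c) is classical and is included for use below.

*Corollary 3.* Let $\kappa\ge\kappa_0$ and $\sigma\ge\varepsilon/\kappa$, and take $\delta=1/3$. The least $T$ for which some scheme succeeds under $U_T\le\varepsilon/\kappa$, for all noises satisfying (A2), lies between $c$ and $C\ell^8$ times (2). The same holds under $U_T=0$ when $\nabla J(\theta_0)$ is supplied.

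*Proof.* Apply Theorem 2(a),(b) with $H=\varepsilon/\kappa$ or $H=0$. In (5) the last term dominates, because $n\sqrt\kappa\le\kappa+n^3$. If $|\nabla J(\theta_0)|<\gamma=\max\{\varepsilon/R,\sqrt{\mu\varepsilon}\}$, then $\theta_0$ is already $\varepsilon$-optimal. Otherwise the supplied gradient gives a guide. ∎

**[Start-up]** Some ascent is unavoidable when no direction is supplied. The objectives $\frac L2|\theta|^2\pm b^\top\theta$ give the same measurements at $\theta_0=0$, and any first move raises at least one of them.

The last result covers larger tolerances.

*Theorem 4.* Suppose that (A1) with $\mu=0$ and (A2) hold, and let $\varepsilon^2/(LR^2)\le H\le LR^2$. There is a scheme that achieves $S_T\le H$ and $J(\theta_T)-J^*\le\varepsilon$ with probability at least $1-\delta$, where
$$T\le C_n\ell^8\Big[\frac{\sigma^2}{\varepsilon^2}+\sqrt{\frac{LR^2}{H}}\Big(1+\frac{\sigma^2}{H^2}\Big)\Big]. \tag{6}$$

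**[Spikes against speed]** By Theorem 2(a),(c), a constant times the bracket in (6) is also a lower bound when $LR^2/\varepsilon\ge\kappa_0$ and $H\le c_0LR^2$. For fixed $n,L,R,\sigma$, the unrestricted complexity $\varepsilon^{-2}$ is therefore available exactly when spikes of height about $\varepsilon^{4/5}$ are tolerated, up to logarithms.

**[Limitations]** The logarithmic factors have not been optimized. Our $C_n$ grows faster than exponentially, so Theorem 4 does not determine the joint dependence on $n$ and $H$.

## 3. ANALYSIS OF THE ALGORITHM

Consider a round at level $s$ with initial base point $x_0$, and let $g=\nabla J(x_0)$. The round contains at most $2\log_2(12LR^2/\varepsilon)+4\le\ell$ sweeps. By (3), a sweep moves the base point by at most $2s/(AL\ell)$, and $\alpha\sqrt p\le s/(AL)$. Hence every point $z$ within $s/(AL)$ of the path of the base point satisfies
$$|\nabla J(z)-g|\le s/10. \tag{7}$$
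This includes all points applied in the round.

*Proposition 5.* Condition on the past at the start of a sweep, and suppose that $G\ge As$ and $|g_E|\le G$. With probability at least $1-(2M+5)e^{-\ell}$, the following hold.

(a) If $|w|=1$ and $w^\top g\ge s$, every move in the sweep lowers $J$. If $w=0$, the total ascent in the sweep is at most $s^2/(L\ell)$.

(b) We have $\big|D-|g_E|\big|\le G/10$ and $|v|\le G^2/(40s)$. If $|g_E|\ge0.3G$, then $g^\top v\ge3G^2/40$.

Moreover, if $E=\mathbb R^n$ and $z$ is fixed before the sweep with $|z|\le1/G$, then
$$E\exp\big(z^\top(g-v)\big)\le\exp\big(s|z|+G^2|z|^2\big). \tag{8}$$

*Proof.* In this proof $C$ does not depend on $A$. Let $b_i=x-aw$ be the midpoint of the $i$-th probe and $g_i=\nabla J(b_i)$. These vectors are fixed before the sweep, and $|(g_i)_E|\le2G$ by (7).

(a) By (F1), $|g_i^\top u_i|\le3G\sqrt\ell$ for all $i$, except with probability $2Me^{-\ell}$. Also $L\alpha^2p\le as/A$ by (3). Thus
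$$|J(b_i+\alpha u_i)-J(b_i)|\le4as/A .$$
If $w^\top g\ge s$, then (7) gives $J(b_i+aw)\ge J(b_i)+0.9as$ and $J(b_i-aw)\le J(b_i)-0.9as$. So both moves of the probe descend. If $w=0$, the total ascent is at most $4Mas/A\le s^2/(L\ell)$.

(b) Taylor expansion about $b_i$ gives $d_i=g^\top u_i+\zeta_i$, where $\zeta_i$ is the sum of three terms:

- $(g_i-g)^\top u_i$, where $|g_i-g|\le G/A$;
- a remainder of size at most $L(a^2+\alpha^2p)/(2\alpha)\le G/A$;
- a noise term which, given $u_i$ and the past, is centered and sub-Gaussian with variance proxy $3\sigma^2/(2m\alpha^2)\le G^2/A^2$.

Hence $E[\exp(A^2\zeta_i^2/(CG^2))\mid\text{past}]\le2$. Multiplying these bounds and using Markov's inequality shows that, for large $A$,
$$\Big(\frac1M\sum_i\zeta_i^2\Big)^{1/2}\le G/100$$
except with probability $e^{-M}$. By Bernstein's inequality and $M\ge A\ell$, the quantity $X=(M^{-1}\sum_i(g^\top u_i)^2)^{1/2}$ is within one percent of $|g_E|$, except with probability $2e^{-\ell}$. This proves the bound on $D$. If $|g_E|\ge0.3G$, Cauchy-Schwarz gives
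$$g^\top v\ge X^2-XG/100\ge3G^2/40 .$$
Finally, by (F2), except with probability $2e^{-M}$,
$$|v|\le CD\big(1+\sqrt{p/M}\big)\le\frac{CG^2}{s\sqrt A}\le\frac{G^2}{40s}.$$

For (8), the divergence theorem shows that $E[d_iu_i\mid\text{past}]$ is the average of $\nabla J$ over $B(b_i,\alpha\sqrt n)$. By (7) this average is within $s$ of $g$. The product $d_i\,z^\top u_i$ has conditional sub-exponential norm at most $CG|z|$, and $G|z|/M\le1/A$. Therefore
$$E\big[\exp\big(z^\top(g-d_iu_i)/M\big)\mid\text{past}\big]\le\exp\big(s|z|/M+CG^2|z|^2/M^2\big).$$
Multiplying over $i$ gives (8). ∎

*Proof of Theorem 1.* Call it a *failure* when a sweep violates (a) or (b), or when a phase violates inequality (11) below. We follow the run up to its first failure, and bound the probability of a failure at the end.

*Step 1: descent.* Suppose that a round starts with $J(x_0)\le J(\theta_0)$. Then $|g|\le LR$, and (b) shows that $|g_E|\le G$ persists when $G$ is halved. Thus FLAT implies $|g_E|<As$, while a returned vector is nonzero and satisfies $g^\top v\ge3s|v|$.

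By (7), a new guide has slope at least $2.9s$ at the end of the round. A retained guide has slope at least $0.9s$, and it is retained only when the level is halved. By induction, every round starts with $J(x_0)\le J(\theta_0)$ and $w^\top g\ge s$. The only exception is a first round with $w=0$. That round ends at $\theta_0$ and has total ascent at most $s_*^2/L\le\varepsilon/\kappa$. In all other rounds every move descends, by (a) and (7). The last move of each round of a phase lowers $J$ by at least $s^2/(25L)$.

*Step 2: accuracy.* We claim that whenever the start-up or a phase ends at level $s$,
$$J(x)-J^*\le4AsR_s. \tag{9}$$
If it ends with FLAT in $\mathbb R^n$, then $|g|<As$ and $|x_0-\theta^*|\le\min\{R,|g|/\mu\}\le R_s$. Convexity gives (9).

Now consider a phase at level $s$, and write $\rho=R_s$. By induction, (9) holds for level $2s$. Together with (A1), this gives $|x_0-\theta^*|\le\rho$ in every round of the phase. Indeed, for $\mu>0$,
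$$|x_0-\theta^*|^2\le16AsR_{2s}/\mu\le(32As/\mu)^2 .$$
Hence $\Pi\theta^*=\theta^*$, $|y-\theta^*|\le2\rho$ and $|x_0-y|\le3\rho$.

For each update (4), put $q=(s/G)^4$ and $z=q(y-\theta^*)/(s\rho)$. By (b), the new target $y'$ satisfies
$$\frac{|y'-\theta^*|^2}{\rho^2}\le\frac{|y-\theta^*|^2}{\rho^2}-2z^\top v+q. \tag{10}$$
Both $q$ and $z$ are fixed before the second sweep, which produces $v$. Since $|z|\le2s^3/G^4$, (8) gives $E\exp(z^\top(g-v)-3q)\le1$ conditionally on the past. Apply the maximal inequality for nonnegative supermartingales, stopped at the first failure. Except with probability $e^{-\ell}$, all partial sums over the updates of the phase satisfy
$$\sum z^\top(g-v)\le3Q+\ell. \tag{11}$$

Suppose that (9) is false at the end of the phase. By monotonicity it is then false at the start of every round. An update occurs only after FLAT on the span of $x_0-y$, so
$$g^\top(y-\theta^*)=g^\top(x_0-\theta^*)-g^\top(x_0-y)\ge4As\rho-3As\rho .$$
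Thus $z^\top g\ge Aq$. Summing (10) and using (11) yields
$$0\le1-2AQ+7Q+2\ell,$$
so $Q\le\ell$. The phase must therefore have ended with FLAT in $\mathbb R^n$, a contradiction. This proves (9). Since $4As_*R_{s_*}\le\varepsilon$, the final point is $\varepsilon$-optimal.

*Step 3: cost.* There are at most $\ell$ start-up rounds and at most $\ell$ phases. For $s\ge s_*$ we have $LR_s/s\le LR_{s_*}/s_*\le36A\kappa$. By (9) at level $2s$ and the descent per round, a phase has at most $1+14400A^2\kappa$ rounds.

Put $\chi=\sigma^2\kappa^2/\varepsilon^2$, so that $\sigma^2L^2/s^4\le C\chi$. By (3), a sweep uses at most $C(M+\chi\ell^3M^3)$ measurements. Let $q=(s/G)^4$ for the last guess swept by the search in $\mathbb R^n$ of a round, with $q=0$ if there is none. The guesses form a geometric sequence, so the round costs at most
$$C\big[\ell^2+nq^{1/2}+\chi(\ell^7+\ell^3n^3q^{3/2})\big].$$
Always $q\le1$, and the stopping rule gives $\sum q\le\ell+1$ over a phase. Hence $\sum q^{3/2}\le\ell+1$ and, by Cauchy-Schwarz, $\sum q^{1/2}\le C\sqrt{\kappa\ell}$. Summing over the start-up and the phases gives (5).

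*Step 4: probability.* Up to the first failure, the hypotheses of Proposition 5 hold and the above counts apply. Also $M\le2A(n+\ell)$. The probability of a failure is therefore at most a numerical constant times $A^3\ell^2\kappa(n+\ell)e^{-\ell}$. This is below $\delta$ for large $A$. ∎

## 4. THE LOWER BOUNDS

We now prove Theorem 2. Take $\theta_0=0$ and write $\theta=(t,x)\in\mathbb R\times\mathbb R^{n-1}$. Set
$$\Delta=100\varepsilon,\qquad\lambda=600L/\kappa,\qquad r=\sqrt{2\Delta/\lambda},\qquad h=K\sqrt{\nu/L}.$$
Choose the absolute constant $K$ large, and then $\kappa_0$ large and $c_0$ small, so that
$$\lambda\le L/4,\qquad\lambda r\le Lh/1000,\qquad H\le Lh^2/1000,\qquad h\le r/100. \tag{12}$$
Any nonnegative $(\lambda/3)$-strongly convex function with $L$-Lipschitz gradient and $J(0)=\Delta$ satisfies (A1). Indeed $\lambda/3\ge\mu$, and the squared radius of its initial sublevel set is at most $6\Delta/\lambda=\varepsilon\kappa/L\le R^2$.

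*Proof of (a).* We hide a wall at an unknown position along a gentle slope. A stopped change of measure is used in a similar way in [5]. Let $N=\lfloor r/(2h)\rfloor$, so that $N\ge50$ and $Nh\ge0.49r$. For $\xi\in\{0,h,\ldots,(N-1)h\}$ define
$$J_\infty(\theta)=\frac\lambda2\big((t-r)^2+|x|^2\big),\qquad J_\xi(\theta)=J_\infty(\theta)+\frac L4(t-\xi)_+^2 .$$
These functions satisfy (A1) and have the same gradient at $0$. For $t<\xi$ we have $J_\xi(\theta)-J_\xi(\xi,0)\ge(\xi-t)\Delta/r$. So every $\varepsilon$-optimal point of $J_\xi$ has $t\ge\xi-r/100$.

Let $\tau_\xi$ be the first $k$ with $t_k>\xi+h$. Success on $J_\xi$ implies one of the events
$$E_\xi^1=\{\xi-r/100\le\max_{k\le T}t_k\le\xi+h\},$$
$$E_\xi^2=\{\tau_\xi\le T\text{ and }S_{\tau_\xi}\le H\text{ for the objective }J_\xi\}.$$
We show that any fixed trajectory belongs to $E_\xi^1\cup E_\xi^2$ for at most $N/10$ values of $\xi$.

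The first event holds for at most $r/(100h)+2\le0.07N$ values. Let $\Xi$ be the set of values for which the second holds. Select $\xi_1=\min\Xi$. Given $\xi_j$, put $k_j=\tau_{\xi_j}$ and $o_j=t_{k_j}-\xi_j>h$, and let $\xi_{j+1}$ be the least element of $\Xi$ that is at least $\xi_j+o_j$. Continue while such an element exists.

With $k_0=0$, we have $k_{j-1}<k_j$ and $t_{k_{j-1}}\le\xi_j$. The spike bound for $J_{\xi_j}$ therefore gives
$$J_\infty(\theta_{k_{j-1}})-J_\infty(\theta_{k_j})\ge\frac L4o_j^2-H\ge\frac{Lh}{5}\,o_j .$$
These inequalities telescope to $\sum_jo_j\le5\Delta/(Lh)\le r/400$. The intervals $[\xi_j,\xi_j+o_j)$ cover $\Xi$, and each contains at most $2o_j/h$ grid points. Hence $\Xi$ has at most $r/(200h)\le0.02N$ elements, which proves the count.

It follows that, under $J_\infty$, the probability of $E_\xi^1\cup E_\xi^2$ averaged over $\xi$ is at most $1/10$. Under $J_\xi$ this event has probability at least $2/3$. It is determined by the run stopped upon choosing $\theta_{\tau_\xi\wedge T}$. So the total variation distance between the two stopped runs, averaged over $\xi$, is at least $1/2$.

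The measurements in these runs differ only at points with $t\in(\xi,\xi+h]$, where their means differ by at most $Lh^2/4$. Let $n_\xi$ be the expected number of such measurements under $J_\infty$. Then $\sum_\xi n_\xi\le T$. By coupling, the distance is at most $n_\xi$. By the chain rule for relative entropy and Pinsker's inequality, it is also at most $Lh^2\sqrt{n_\xi}/(8\sigma)$. Averaging over $\xi$ gives
$$T\ge\max\Big\{\frac N2,\ \frac{16N\sigma^2}{L^2h^4}\Big\}.$$
Since $Lh^2=K^2\nu$ and $N\ge c\sqrt{\kappa\varepsilon/\nu}$, this is (a). ∎

*Proof of (b).* For $n\le6$ the claim follows from (a), so let $n\ge7$. We hide the direction of a narrow valley. Let $u$ be uniform on the unit sphere of $\mathbb R^{n-1}$ and put
$$J_u(\theta)=\frac\lambda2(t-r)^2+\frac L8|x-tu|^2 .$$
The Hessian lies between $(\lambda/3)I$ and $LI$, and $\nabla J_u(0)$ does not depend on $u$.

Let $\tau$ be the first $k$ with $t_k\ge h$. Define $\hat u=x_\tau/t_\tau$ if $\tau\le T$, and $\hat u=0$ otherwise. On success we have $\tau\le T$ and $J_u(\theta_\tau)\le\Delta+H$. By (12),
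$$|\hat u-u|^2\le\frac{8(H+\lambda rt_\tau)}{Lt_\tau^2}\le\frac14 .$$
Also, on success, the values $f_k=J_u(\theta_k)$ with $k<\tau$ start at $\Delta$, stay above $\Delta-\lambda rh$, and have total ascent at most $H$. Their total ascent and total descent are thus both at most $W=Lh^2$.

We show that such sequences carry little information about $u$, by a covering argument in the spirit of [19]. Extend $(f_k)_{k<\tau}$ constantly to length $T$. Up to the constant $\Delta$, it is a difference of two nondecreasing sequences in $[0,W]^T$. By (F3), there is a fixed set of at most $\exp(C_0W/\eta)$ sequences $m\in\mathbb R^T$, with $C_0$ absolute, such that success implies one of the events
$$F_m=\Big\{\tau\le T,\ \ |\hat u-u|\le\tfrac12,\ \ \sum_{k<\tau}(f_k-m_k)^2\le T\eta^2\Big\}.$$

Let $P_m$ be the law in which $u$ is uniform but the scheme receives $Y_k=m_k+e_k$. Under $P_m$ the estimate $\hat u$ is independent of $u$. On $F_m$ we have $u^\top\hat u/|\hat u|\ge\sqrt3/2$, so (F1) gives $P_m(F_m)\le e^{-n/4}$. For real $\beta$, the variable
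$$\Lambda_\beta=\exp\sum_{k<\tau\wedge T}\Big(\frac{\beta(f_k-m_k)(Y_k-m_k)}{\sigma^2}-\frac{\beta^2(f_k-m_k)^2}{2\sigma^2}\Big)$$
has mean one under $P_m$. The true law of $u$ and the stopped run has density $\Lambda_1$ with respect to $P_m$. On $F_m$ we have $\Lambda_1^2\le\Lambda_2\exp(T\eta^2/\sigma^2)$. Applying Cauchy-Schwarz and summing over $m$ gives
$$P(\text{success})\le\exp\Big(\frac{C_0W}{\eta}+\frac{T\eta^2}{2\sigma^2}-\frac n8\Big).$$
Take $\eta=32C_0W/n$. If $T\le n\sigma^2/(16\eta^2)$, the right side is at most $e^{-n/16}<2/3$. Hence $T\ge cn^3\sigma^2/W^2$, which is (b). ∎

*Proof of (c).* The functions $J_\pm=8\varepsilon\big(|\theta|^2/r^2\pm\sin(t/r)\big)$ have Hessians between $(24L/\kappa)I$ and $(72L/\kappa)I$, and $J_\pm(0)-J_\pm^*\le2\varepsilon$. So they satisfy (A1). They differ by at most $16\varepsilon$, and their $\varepsilon$-optimal points have opposite signs of $t$. Success forces total variation distance at least $1/3$ between the two runs. Pinsker's inequality gives $T\ge c\sigma^2/\varepsilon^2$. ∎

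## 5. SPIKES OF PRESCRIBED HEIGHT

We finally prove Theorem 4. Put $b=H/7$ and $\Gamma=R\sqrt{L/b}$. First run the algorithm of Theorem 1 with accuracy $\Gamma b$ and failure probability $\delta/2$. The value of $\kappa$ for this run is $\Gamma$. So the run costs at most $C_n\ell^8\Gamma(1+\sigma^2/b^2)$ and has total ascent at most $b$.

Call its final point the first *center*. Later centers will have decreasing values of $J$. Thus every center $x$ satisfies $|x-\theta^*|\le R$ and $|\nabla J(x)|\le LR$. Write $\varphi=J-J(x)$ for the current center.

Averaging at most $C_n(1+\sigma^2\ell/\omega^2)$ measurements estimates a value of $J$ within $\omega/2$, with high probability. The value at a center is estimated to the finest accuracy needed before leaving it, so values of $\varphi$ are obtained within $\omega$. We assume for now that all estimates have their stated accuracy.

**Walks.** To walk from $x$ to a point $y$, move along the segment with steps
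$$h_1=b/(LR),\qquad h_{i+1}=\min\{2h_i,\sqrt{b/L}\},$$
shortening the last step. At each point estimate $\varphi$ within $b/4$.

- If the estimate is at least $3b/4$, return to $x$. The walk is *blocked*, and $\varphi(y)\ge b/2$ by convexity.
- If it is at most $-3b/4$, make the current point the new center. There $\varphi\le-b/2$.
- Otherwise $|\varphi|\le b$, and the walk continues.

The first point of a walk has $\varphi\le3b/2$. If $|\varphi|\le b$ at both ends of step $i$, the slope at its end is at most $2b/h_i+Lh_i/2$. The next value is then at most $b+4b+b=6b$.

Hence every point applied around a center has $\varphi\in[-b,6b]$, unless it becomes the next center. The values at the centers decrease, and the first stage has total ascent at most $b$. It follows that $S_T\le7b=H$.

**Local search.** Suppose that $J(x)-J^*\le2D$, where $\varepsilon/2\le D\le\Gamma b$. Put
$$\eta=\tfrac14\min\{b,D\},\qquad\rho=\frac{4\eta R}{D},\qquad r_0=\frac{\eta}{4LR},$$
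$$N=\big\lceil\log_2\big(n!\,(2\rho/r_0)^n\big)\big\rceil\le C_n\ell,\qquad\omega=\frac{\eta}{4N}.$$
The following procedure either finds a new center with $\varphi\le-\eta/2$ or certifies $J(x)-J^*\le D$. It uses the device of enlarging a simplex by vertex exchanges [9].

Start with the simplex spanned by $x$ and its $n$ coordinate translates by $r_0$. After $i$ exchanges, all vertices will lie in $B(x,\rho)$ and satisfy
$$\varphi\le c_i:=\tfrac\eta2(1+i/N).$$
This holds initially by smoothness.

The *candidates* are the points of $B(x,\rho)$ whose barycentric coordinates are multiples of $1/(2n+2)$ in $[-5,5]$. There are at most $C_n$ of them. Walk to each in turn. If a walk finds a new center, the search ends. If a candidate is reached, estimate $\varphi$ there within $\omega$.

- If the estimate is at most $-\eta$, make the candidate the new center and end the search.
- Otherwise return to $x$. If the estimate is at most $c_i+\omega$ and some barycentric coordinate has absolute value at least $2$, exchange the corresponding vertex for the candidate and start again with the new simplex.

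An exchange preserves the bound on the vertices, since $c_i+2\omega=c_{i+1}$. It at least doubles the volume. So there are at most $N$ exchanges, and $c_i\le\eta$ throughout. If a full pass gives neither a new center nor an exchange, certify $J(x)-J^*\le D$.

To justify the certificate, suppose that $J(x)-J^*>D$. The point $z=x+(4\eta/D)(\theta^*-x)$ lies in $B(x,\rho)$ and has $\varphi(z)\le-4\eta$. Let $\beta$ be its barycentric coordinates, and put
$$t=\min\{1/2,\ 7/(2\|\beta\|_\infty)\}.$$
Round $n$ of the numbers $t\beta_j$ up to the grid, and choose the last coordinate so that the sum is one. Since $1-t\ge1/2$, the last coordinate is also at least the corresponding $t\beta_j$. The resulting point $y$ is therefore $tz+(1-t)p$ for some $p$ in the simplex. It lies in $B(x,\rho)$, and its coordinates differ from $t\beta$ by at most one, so it is a candidate.

If $t=1/2$, then $\varphi(y)\le-3\eta/2$. If $t<1/2$, then $\varphi(y)\le c_i$ and some coordinate of $y$ has absolute value at least $5/2$. In both cases $\varphi(y)<b/2$, so the walk to $y$ is not blocked. It yields a new center or an exchange. Thus the certificate is correct.

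**Cost.** If $\Gamma b\le\varepsilon$, the first stage suffices. Otherwise take $D=\Gamma b/2,\Gamma b/4,\ldots$, and for each value repeat the local search until it gives a certificate. Stop after the first certificate with $D\le\varepsilon$.

There are at most $\ell$ values of $D$, and at most $5D/\eta$ searches for each. A search makes at most $C_n\ell$ walks, each with at most $C\ell+\rho\sqrt{L/b}$ points. It therefore costs at most
$$C_n\ell^4\Big[\big(1+\rho\sqrt{L/b}\big)\Big(1+\frac{\sigma^2}{b^2}\Big)+\frac{\sigma^2}{\eta^2}\Big]$$
measurements. Now
$$\frac D\eta\le4\Gamma,\qquad\frac D\eta\,\rho\sqrt{L/b}=4\Gamma,\qquad\frac{D}{\eta^3}\le64\Big(\frac\Gamma{b^2}+\frac4{\varepsilon^2}\Big).$$
Summing over the searches gives (6).

Up to the first inaccurate estimate, at most $C_n\ell^3\Gamma$ estimates are made, and $\Gamma\le\sqrt7\,LR^2/\varepsilon$. By (A2) and a union bound, a large enough constant in the sample sizes makes all of them accurate with probability at least $1-\delta/2$. ∎
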